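# How Sparse Can Simultaneous Confidence Intervals Be for High-Dimensional Linear Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsified simultaneous confidence intervals (SSCI) assign the interval $[0,0]$ to covariates that can be dropped. Their known guarantees require strong signals, and under correlated designs almost none of the intervals may be zero. We ask how few nonzero intervals any method can report when nothing is assumed about the design or the smallest signal. The intervals must then cover a surrogate, that is, a sparse vector that does not depend on the noise and predicts nearly as well as the truth. Allow the surrogate a prediction error $K$ times the minimax rate of an $\ell_1$ ball, and let $s$ be the model size this accuracy requires. We show that the optimal number of nonzero intervals under the worst design is, up to constant factors,
$$s\exp\Big\{\Theta\Big(\frac{\log p}{K^2}+\frac{\sqrt{\log p\,\log s}}{K}\Big)\Big\}.$$
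One convex program and a frozen vector of random numbers attain this bound, with finite-sample coverage and without knowledge of $s$. The lower bound applies to every method. At the minimax rate, the nonzero intervals must outnumber the needed covariates by a power of $p$. Reducing their number to $O(s)$ is possible exactly when the usual penalty level $\sigma\sqrt{\log p/n}$ is raised to order $\sigma\log p\sqrt{\log s/n}$.

## 1 Introduction

In high-dimensional regression, deciding which covariates can be discarded is often as important as estimating the remaining coefficients. Both tasks are uncertain, and the first is especially so when correlated covariates can substitute for one another.

For the coefficients, Zhang and Cheng (2017) construct simultaneous intervals from the debiased Lasso. All of these intervals have positive width. Ning and Cheng (2020) allow intervals to collapse to zero in the normal means model, and determine the signal strength that coordinatewise rules need for this. Zhu, Qin and Wang (2023) propose the SSCI for regression. They bootstrap a selection procedure, discard the outlying replicates, and report the range of the rest. They prove coverage under selection consistency.

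For the model, Li et al. (2019) enclose the true model between two nested ones. Xu, Caramanis and Mannor (2012) show that sparsity can conflict with algorithmic stability. Stabilization by resampling is studied by Meinshausen and Bühlmann (2010), Adrian, Soloff and Willett (2024), and in arXiv:2612.31638. Replicable algorithms use shared randomness to return identical outputs on independent samples (Impagliazzo et al., 2022; Hopkins et al., 2024). An SSCI needs a weaker property, namely that the outputs lie inside one small set. To our knowledge, the best size of this set has not been determined.

Zhu, Qin and Wang compare selection methods by the number of plausible covariates they leave. In their Example 4, with 7 signals among 300 correlated covariates, this number is between 228 and 294 for all seven methods. This raises a question: *is there a method whose intervals are sparse for every design, and what does it cost?*

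The target of inference has to be relaxed first. Suppose the intervals cover every coefficient vector with probability $1-\alpha$. Letting the $j$th coefficient tend to zero shows that the $j$th interval is $[0,0]$ with probability at most $\alpha$. Thus at least $(1-\alpha)p$ intervals are nonzero on average. Following the idea of Genovese and Wasserman (2008), we cover a surrogate instead. The interval $[0,0]$ then says that the covariate is absent from a fixed model that predicts well.

This article makes three contributions. We construct intervals of this kind for every design. We show that the associated selector also keeps the union of its bootstrap models small. Finally, we prove a matching lower bound over all methods, which is our main result.

Section 2 gives the method and the theorems. Section 3 describes the design behind the lower bound, and Section 4 concludes. Proofs are in the supplementary material.

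## 2 Inference under Arbitrary Designs

We observe $y=X\beta^0+\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The design has $p\ge4$ columns $x_j$ of unit length. For columns of length $\sqrt n$ and known noise level $\sigma$, multiply coefficients and penalty levels by $\sigma/\sqrt n$. Put
$$\lambda=K\sqrt{\log p},\qquad \tau=\frac{\log p}{\lambda}=\frac{\sqrt{\log p}}{K}.$$
For a model $S$, let $\operatorname{err}(S)$ be the squared distance from $X\beta^0$ to the span of $X_S$, and let $X_S^+$ be the Moore–Penrose inverse. Let $S_0$ be the support of $\beta^0$ and $s_0=|S_0|$. The compatibility constant, which may be zero, is
$$\phi^2=\inf\big\{s_0\|X\Delta\|^2/\|\Delta_{S_0}\|_1^2:\ \Delta\ne0,\ \|\Delta_{S_0^c}\|_1\le7\|\Delta_{S_0}\|_1\big\}.$$

### 2.1 Sparsified Intervals with a Frozen Seed

We give each covariate a weight that changes slowly with the data on a logarithmic scale. We then compare the weights with independent uniform variables $V_1,\dots,V_p$ on $(0,1)$. This *seed* is drawn once, independently of the data, and reused in every run.

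> **Algorithm 1.** Input: $y$, $X$, the seed, $K\ge4$ and $\alpha\in(0,1/2]$.
>
> **Step 1.** Let $\tilde\beta$ minimize $\frac12\|y-X\beta\|^2+\sum_j\operatorname{pen}(\beta_j)$, with the strictly convex penalty
> $$\operatorname{pen}(b)=\lambda\int_0^{|b|}\Big\{1+\frac{\log(1+px/\lambda)}{\log p}\Big\}dx.$$
>
> **Step 2.** Put $w_j(y)=p^{-2}\exp\{\tau|x_j^T(y-X\tilde\beta)|\}$ and $\hat S(q)=\{j:V_j\le q\,w_j(y)\}$. The selected model is $\hat S=\hat S(1)$.
>
> **Step 3.** For $k\ge1$ put $z_k=\sqrt{2\log(2k/\alpha)}$ and $q_k=2\exp(\tau^2/2+\tau z_k)$, and put $q_0=0$. Let $\hat k$ be the largest $k$ with $|\hat S(q_k)|\ge k$. Set $\overline S=\hat S(q_{\hat k})$ and $\underline S=\hat S(e^{-\tau z_p}/4)$.
>
> **Step 4.** For each $S$ with $\underline S\subseteq S\subseteq\overline S$, assign to $j\in S$ the interval $(X_S^+y)_j\pm z_{|S|}\|(X_S^+)_{j\cdot}\|$, and assign $[0,0]$ to $j\notin S$. Output the smallest interval $I_j$ containing all intervals assigned to $j$.

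Every covariate outside $\overline S$ receives $I_j=[0,0]$. To define the target, let $\mathcal E=\{\|X^T\varepsilon\|_\infty\le\lambda/2\}$ and
$$w_j^*=E[w_j(y)\mid\mathcal E],\qquad S^*=\{j:V_j\le w_j^*\}.$$
The surrogate $\beta^*$ equals $X_{S^*}^+X\beta^0$ on $S^*$ and is zero elsewhere. It is the projection parameter of Berk et al. (2013), for a model determined by $X$, $\beta^0$ and the seed.

The ingredients have precedents. Entropy-type penalties appear in Koltchinskii (2009). Sampling columns in proportion to their coefficients is Maurey's method (Pisier, 1981). Frozen uniforms come from survey sampling (Brewer, Early and Joyce, 1972), and related devices stabilize graph algorithms (Miller, Peng and Xu, 2013; Kumabe and Yoshida, 2023). The data-dependent correction in Step 3 is in the spirit of Zrnic and Fithian (2024).

### 2.2 Theoretical Properties

**Theorem 1.** *(a) For every $X$, every $\beta^0$ and every value of the seed,*
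$$P\big(\underline S\subseteq S^*\subseteq\overline S,\ \ \beta_j^*\in I_j\text{ for all }j\big)\ge1-\alpha.$$
*(b) Suppose $\|\beta^0\|_\infty\le(p-1)\lambda$. Let $s\ge1$ satisfy $s\ge\|\beta^0\|_1/\lambda$ or $s\ge s_0/\phi^2$. Then, averaging over the seed and the noise,*
$$E|S^*|\le9s,\qquad E\|X(\beta^*-\beta^0)\|^2\le22\lambda^2s,$$
$$E|\overline S|\le136\,s\exp\big\{3\tau^2+\tau\sqrt{2\log(267s/\alpha)}\big\}.$$
*The first two bounds also hold for $|\hat S|$ and $\operatorname{err}(\hat S)$ conditionally on $\mathcal E$, and $P(\mathcal E)\ge1-1/p$.*

**Remark 1.** Under a beta-min condition, the surrogate is the truth. In part (b), suppose $\min_{j\in S_0}|\beta_j^0|\ge5\lambda s_0/\phi^2$. Lemmas 2 and 3 below give $w_j^*\ge1$ on $S_0$, so $S_0\subseteq S^*$ for every seed. Hence $\beta^*=\beta^0$ whenever $X_{S^*}$ has full column rank.

The selector can also be used in the algorithm of Zhu, Qin and Wang, with Gaussian resampling. Their nonzero intervals lie in the union of the bootstrap models.

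**Theorem 2.** *Let $y^{(1)},\dots,y^{(B)}$ be independent $N(\mu,I_n)$ vectors, independent of the seed, for any $\mu$. Let $\hat S^{(b)}$ be the model selected from $y^{(b)}$ with the common seed. For every design,*
$$E\Big|\bigcup_{b=1}^B\hat S^{(b)}\Big|\le\exp\big\{\tau^2/2+\tau\sqrt{2\log B}\big\}\,E|\hat S^{(1)}|.$$

This applies conditionally on the data with $\mu=X\tilde\beta$, since $\tilde\beta$ does not involve the seed.

### 2.3 Comparison with All Other Methods

Let $\omega$ be any random seed, independent of the noise. We consider two kinds of pairs $(S,U)$ of models.

- In a *confidence pair*, $S$ is a function of $(\beta^0,\omega)$ and $U$ is a function of $(y,\omega)$. For example, $S$ is the support of any surrogate and $U$ is the set of nonzero intervals.
- In a *replication pair*, $S$ is a function of $(y,\omega)$ and $U$ is a function of $(\beta^0,\omega)$. Here $S$ is any selector and $U$ is meant to contain its output under repeated sampling.

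**Theorem 3.** *Fix $\gamma\in(0,1/2)$ and $C_0\ge1$. There are $c,C>0$, depending only on $\gamma$ and $C_0$, with the following property. Let $C\le s\le p^{1-\gamma}$, $1\le K\le\log p$ and $1\le D\le\exp\sqrt{\log p}$. Consider either case:*

*(a) $\mathcal B=\{\beta:\|\beta\|_1\le\lambda s\}$ and $\Gamma=\log(eD)$;*

*(b) $\mathcal B=\{\beta:\|\beta\|_1\le\lambda s,\ \|\beta\|_0\le s\}$ and $\Gamma=\log^{3/2}(eKD)$.*

*There is a design with $n<p$ on which every confidence pair satisfying*
$$P(S\subseteq U)\ge\tfrac12,\qquad E\operatorname{err}(S)\le C_0\lambda^2s,\qquad E|S\cap U|\le Ds\tag{1}$$
*for all $\beta^0\in\mathcal B$ has*
$$\sup_{\beta^0\in\mathcal B}E|U|\ge c\,s\exp\Big\{c\Big(\frac{\tau^2}{\Gamma^2}+\frac{\tau\sqrt{\log s}}{\Gamma}\Big)\Big\}.\tag{2}$$
*If $s\ge p^\gamma$, the same holds for every replication pair.*

Call a procedure *valid* if, whenever $\|\beta^0\|_1\le\lambda s$, its intervals cover with probability at least $1-\alpha$ a surrogate $\beta^*(\beta^0,\omega)$ satisfying
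$$E\|X(\beta^*-\beta^0)\|^2\le C_0\lambda^2s,\qquad E\|\beta^*\|_0\le Ds.$$
Define
$$\mathcal N=\sup_{n,X}\ \inf_{\text{valid procedures}}\ \sup_{\|\beta^0\|_1\le\lambda s}E\,\#\{j:I_j\ne[0,0]\}.$$
Theorems 1 and 3(a) together give the following.

**Corollary 3.1.** *Fix $\alpha\in(0,1/2]$, $\gamma\in(0,1/2)$, $C_0\ge22$ and $D\ge9$. There are $c,C>0$ such that, for $C\le s\le p^{1-\gamma}$ and $4\le K\le\log p$,*
$$c\,s\,e^{cG}\le\mathcal N\le C\,s\,e^{CG},\qquad G=\frac{\log p}{K^2}+\frac{\sqrt{\log p\,\log s}}{K}.$$

**Remark 2.** For an $\ell_1$ ball of radius $A=\lambda s$ in this range, the minimax prediction rate over designs is $A\sqrt{\log p}$ (Rigollet and Tsybakov, 2011). Our error budget is $K$ times this rate. By the corollary, $\mathcal N=O(s)$ if and only if
$$\lambda\gtrsim\log p\,\sqrt{\log s}.$$
For polynomial $s$, this level is $(\log p)^{3/2}$. Its necessity requires no restriction on the size of the surrogate, because $E|U|\le Ds$ already implies the last condition in (1).

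### 2.4 Model Insights

Correlation is responsible for this cost. Under an orthogonal design with a large constant $K$, the pair $S=\{j:|\beta_j^0|\ge\lambda\}$ and $U=\{j:|x_j^Ty|\ge\lambda/2\}$ has $E|U|=O(s)$. Near-singularity is not needed, however. In case (a) of Theorem 3, the Gram matrix of the distinct columns has smallest eigenvalue at least $1/2$.

Exact sparsity does not remove the cost. Take $K$ and $D$ constant in case (b). Covering an $O(s)$-sparse surrogate with the minimax error $O(s\log p)$ then requires at least of order $s\,p^{c}$ nonzero intervals.

Nor can a better selector remove it from the bootstrap. Let $s\ge p^\gamma$, and draw $B\ge32p$ replicates from the true distribution, which is what a bootstrap tries to imitate. Discard at most a quarter of them by any outlyingness score, and let $U$ be the union of the remaining models. By Hoeffding's inequality over all $2^p$ sets, $U$ contains the model selected from a fresh sample with probability at least $\frac58\{1-(2/e)^p\}>\frac12$ for $p\ge7$. Counting the replicate noise as part of the seed gives a replication pair. So (2) holds for every selector meeting the error and size budgets.

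## 3 A Least Favorable Design

The design has $m$ orthogonal blocks. In each block the mean ranges over a high-dimensional torus, and a given column is useful only on a small region. A slight enlargement of this region multiplies its volume by a large factor. Simultaneous coverage must allow for such an enlargement in every block, because a displacement of size about $\sqrt{\log m}$ in one unknown block cannot be detected. The argument combines volume bounds of the kind used for random partitions (Charikar et al., 1998) with the second-moment method of signal detection (Ingster and Suslina, 2003).

**Parameters.** In the setting of Theorem 3, put
$$a=256C_0\lambda,\qquad m=\lfloor s/(256C_0)\rfloor,\qquad D'=4096C_0D,\qquad t_0=\zeta\tau/\Gamma.$$
The constant $\zeta\in(0,\sqrt\gamma/2]$ is chosen in the proof of Lemma 1. Let $r=\log(64D'/\eta^2)$, with the following choices.

| Case | $\eta$ | $L$ | $\rho$ |
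|---|---|---|---|
| (a) | $2^{-1/2}$ | $\lceil7\sqrt r\rceil$ | $\cos^2(\pi/L)$ |
| (b) | $t_0/(6a)$ | $\lceil19a\sqrt r/t_0\rceil$ | $1$ |

Let $d=\lfloor\gamma\log p/(4\log L)\rfloor$, $N=L^d\le p^{\gamma/4}$ and $\delta=r/d$.

**Columns of one block.** For $\theta$ in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, define
$$\Psi_\rho(\theta)=\bigotimes_{k=1}^d\big(\sqrt{1-\delta},\ \rho\sqrt\delta\cos\theta_k,\ \rho\sqrt\delta\sin\theta_k\big).$$
Index the columns by the $N$ grid points $u$ whose coordinates are multiples of $2\pi/L$:
$$x_u=\big(\sqrt{1-\eta^2}\,\Psi_1(u),\ \eta e_u\big),$$
where the $e_u$ are the standard basis of $\mathbb R^N$. These columns have unit length, and their Gram matrix is at least $\eta^2I$. The region of $u$ is
$$A_u=\Big\{\theta:\sum_k\cos(\theta_k-u_k)\ge d/2\Big\}.$$

**Coefficients of one block.** The coefficients are $a\,v_\theta$ for a probability vector $v_\theta$ on the grid. The block mean is $\mu(\theta)=a\sum_uv_\theta(u)x_u$.

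In case (b), $v_\theta$ is the point mass at a nearest grid point.

In case (a), $v_\theta$ is a product of $d$ distributions. The point $\cos(\pi/L)e^{i(\theta_k-\pi/L)}$ lies in the regular $L$-gon. Represent it by the probability vector of least Euclidean norm on the vertices, and average this vector with its rotation by $2\pi/L$. The result is the $k$th factor. It has mean $\rho e^{i\theta_k}$ and entries at most $1/2$.

**Lemma 1.** *For a suitable $\zeta=\zeta(\gamma,C_0)$ and all sufficiently large $p$, the following hold.*

*(i) If $F$ is a set of at most $D'$ grid points and $\theta\notin\bigcup_{u\in F}A_u$, then $\mu(\theta)$ is at distance at least $a/4$ from the span of $\{x_u:u\in F\}$.*

*(ii) For every $t\in[t_0,\sqrt{\log p}]$ and every $u$, there is a diffeomorphism $T_u$ of $\mathbb T^d$ with $\|\mu(T_u\theta)-\mu(\theta)\|\le t$ for all $\theta$, whose Jacobian satisfies $J_u\ge e^{t_0t}$ on $A_u$.*

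The full design is block diagonal with $m$ such blocks, filled up to $p$ columns by copies of existing columns. It has $n=m(3^d+N)\le2p^{1-3\gamma/4}<p$ rows for large $p$.

## 4 Conclusion

Sparse simultaneous intervals exist for every design without a beta-min condition, and Corollary 3.1 determines their cost in prediction error. The results assume Gaussian noise of known variance. The constants have not been tuned, and we have run no numerical experiments.

Two questions remain open. For exactly sparse vectors with growing $K$, and for surrogates much larger than $s$, our exponents differ by the logarithmic factors in (2). Also, coverage holds for every seed, but the size and error bounds are averages over seeds. We do not know whether a deterministic method can match them.

## Supplementary Material: Technical Proofs

We use two standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 5 and 10). Let $f$ be a $\tau$-Lipschitz function of a standard Gaussian vector, with median $M$. For $z,q\ge0$,
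$$P\{\pm(f-M)>\tau z\}\le1-\Phi(z)\le\tfrac12e^{-z^2/2},\qquad Ee^{q(f-Ef)}\le e^{q^2\tau^2/2}.\tag{3}$$
In particular, $k\{1-\Phi(z_k)\}\le\alpha/4$. For $K\ge4$ we also have $P(\mathcal E^c)\le pe^{-\lambda^2/8}\le1/p\le1/4$.

### S.1 Upper Bounds

**Lemma 2.** *The function $\log w_j$ is $\tau$-Lipschitz, and*
$$|\tilde\beta_j|/\lambda\le w_j\le|\tilde\beta_j|/\lambda+1/p.$$
*If $M_j$ is the median of $w_j(y)$, then $M_j/4\le w_j^*\le2e^{\tau^2/2}M_j$.*

*Proof.* Let $R(y)=y-X\tilde\beta(y)$. The vector $X^TR(y)$ is a subgradient of the penalty at $\tilde\beta(y)$. By monotonicity of subgradients, $R(y)-R(y')$ and $X\tilde\beta(y)-X\tilde\beta(y')$ have nonnegative inner product. Their sum is $y-y'$, so $R$ is 1-Lipschitz. This proves the first claim.

The optimality conditions give $w_j=|\tilde\beta_j|/\lambda+1/p$ when $\tilde\beta_j\ne0$, and $w_j\le1/p$ otherwise.

By (3), with $Z$ standard normal, $Ew_j\le M_jEe^{\tau Z_+}\le\frac32e^{\tau^2/2}M_j$. Dividing by $P(\mathcal E)\ge3/4$ gives the upper bound on $w_j^*$. The lower bound follows from $P(\{w_j\ge M_j\}\cap\mathcal E)\ge1/4$. ∎

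**Lemma 3.** *Under the assumptions of Theorem 1(b), there is a nonrandom set $H$ such that, on $\mathcal E$,*
$$\|X(\tilde\beta-\beta^0)\|^2\le13\lambda^2s,\qquad |H|+\sum_{j\notin H}w_j\le9s.\tag{4}$$
*If $\phi>0$, then also $\|(\tilde\beta-\beta^0)_{S_0}\|_1\le\frac72\lambda s_0/\phi^2$ on $\mathcal E$.*

*Proof.* We follow the usual Lasso argument (Bühlmann and van de Geer, 2011). With $\Delta=\tilde\beta-\beta^0$, optimality gives
$$\|X\Delta\|^2\le\varepsilon^TX\Delta+\sum_j\{\operatorname{pen}(\beta_j^0)-\operatorname{pen}(\tilde\beta_j)\}.$$
We have $\operatorname{pen}(b)\ge\lambda|b|$, and the slope of the penalty is at most $3\lambda$ on $[0,(p-1)\lambda]$. So the $j$th summand is at most $3\lambda|\beta_j^0|-\lambda|\tilde\beta_j|$, and by convexity it is also at most $3\lambda|\Delta_j|$. Hence on $\mathcal E$, for every $H$,
$$\|X\Delta\|^2+\tfrac\lambda2\|\tilde\beta_{H^c}\|_1\le\tfrac72\lambda\big(\|\Delta_H\|_1+\|\beta^0_{H^c}\|_1\big).$$

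If $s\ge\|\beta^0\|_1/\lambda$, take $H=\emptyset$. Then $\|X\Delta\|^2\le\frac72\lambda^2s$ and $\|\tilde\beta\|_1\le7\lambda s$.

With $H=S_0$, the inequality places $\Delta$ in the cone defining $\phi$, so $\|\Delta_H\|_1\le\sqrt{s_0}\|X\Delta\|/\phi$. Solving the resulting quadratic inequality gives
$$\|X\Delta\|\le\tfrac72\lambda\sqrt{s_0}/\phi,\qquad\|\tilde\beta_{H^c}\|_1\le\tfrac{49}8\lambda s_0/\phi^2,$$
and the last claim follows. Averaging over sign vectors on $S_0$ shows that $\phi\le1$. Thus $|H|\le s$ when $s\ge s_0/\phi^2$.

In both cases $|H|+\|\tilde\beta_{H^c}\|_1/\lambda\le8s$, and Lemma 2 gives (4). ∎

**Proof of Theorem 1.** (a) Fix the seed and let $k=|S^*|$. If $k\ge1$, then (3) and Lemma 2 show that, with probability at least $1-\alpha/4$, we have $w_j^*\le q_kw_j(y)$ for all $j\in S^*$. Then $S^*\subseteq\hat S(q_k)$, so $\hat k\ge k$ and $S^*\subseteq\overline S$. For $k=0$ this inclusion is trivial.

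Similarly, with probability at least $1-\alpha/4$, we have $e^{-\tau z_p}w_j(y)/4\le w_j^*$ for all $j$. This gives $\underline S\subseteq S^*$.

The model $S^*$ is fixed, so its intervals in Step 4 cover $\beta^*$ with probability at least $1-\alpha/2$. A union bound proves (a).

(b) Let $(b,w)$ be either $(\tilde\beta(y),w(y))$ for an outcome in $\mathcal E$, or $(E[\tilde\beta\mid\mathcal E],w^*)$. By convexity, both pairs satisfy (4) and $|b_j|\le\lambda w_j$. The set $\{j:V_j\le w_j\}$ therefore has expected size $\sum_j\min(1,w_j)\le9s$.

This set supports the vector $\check b_j=b_j1\{V_j\le w_j\}/\min(1,w_j)$, which has mean $b$ and independent coordinates. Consequently
$$E_V\|X(\check b-\beta^0)\|^2\le\|X(b-\beta^0)\|^2+\sum_{j:w_j<1}b_j^2/w_j\le22\lambda^2s.$$
Since $\|X(\beta^*-\beta^0)\|^2=\operatorname{err}(S^*)$, this proves the bounds for $S^*$ and $\hat S$.

Maximality of $\hat k$ gives $|\overline S|=\hat k$. Given an outcome in $\mathcal E$, the count $|\hat S(q_k)|$ is a sum of independent Bernoulli variables with mean at most $9sq_k$. Hence
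$$P_V\{|\hat S(q_k)|\ge k\}\le(9sq_k)^k/k!\le e^{-k}\qquad\text{if }k\ge9e^2sq_k.$$
Put $\Lambda=\log(36e^2s/\alpha)$. The condition on $k$ reads $z_k^2-2\tau z_k-\tau^2\ge2\Lambda$. It holds when $z_k\ge\tau+\sqrt{2\Lambda+2\tau^2}$, and hence for all
$$k\ge k_0:=18e^2s\exp(3\tau^2+\tau\sqrt{2\Lambda}).$$
Thus $E\hat k\le k_0+\sum_kke^{-k}+pP(\mathcal E^c)\le k_0+2$, which is at most the stated bound. ∎

**Remark 3.** The pattern of zero intervals requires one convex program, but Step 4 enumerates models. To avoid this, one may report the wider intervals $\pm\lambda\max\{1,q_{\hat k}w_j(y)\}$ on $\overline S$. By the first step of (a), they cover the vector $\check b$ built from $w^*$. That surrogate obeys the same size and error bounds.

**Proof of Theorem 2.** Fix $j$ and put $f_b=\log\min\{1,w_j(y^{(b)})\}$, which is $\tau$-Lipschitz. The probability that $j$ belongs to the union is $E\max_be^{f_b}$. For $q\ge1$, Jensen's inequality and (3) give
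$$E\max_be^{f_b}\le(B\,Ee^{qf_1})^{1/q}\le B^{1/q}e^{q\tau^2/2}Ee^{f_1}.$$
Take $q=1+\sqrt{2\log B}/\tau$ and sum over $j$. ∎

### S.2 Lower Bound

**Proof of Lemma 1.** Note that $a/t_0=256C_0K^2\Gamma/\zeta$. For fixed $\zeta$, uniformly over the permitted $K$ and $D$, we have $r=O(\sqrt{\log p})$ and $\log L=O(\log\log p)$. Hence, for large $p$,
$$d\ge\frac{\gamma\log p}{8\log L},\qquad\delta\le\tfrac12,\qquad a2^{-d/2}\le t_0/3.$$

The inner products of the features are
$$\langle\Psi_\rho(\theta),\Psi_{\rho'}(\theta')\rangle=\prod_k\{1-\delta+\delta\rho\rho'\cos(\theta_k-\theta_k')\},$$
and every factor lies in $[0,1]$. It follows that
$$\|\Psi_\rho(\theta)\|^2\ge1-r(1-\rho^2)\ge\tfrac12,\tag{5}$$
$$\|\Psi_\rho(\theta)-\Psi_\rho(\theta')\|^2\le2\delta\sum_k\{1-\cos(\theta_k-\theta_k')\}\le r\|\theta-\theta'\|_\infty^2,\tag{6}$$
$$0\le\langle\Psi_\rho(\theta),\Psi_1(u)\rangle\le e^{-r/2}\quad\text{for }\theta\notin A_u.\tag{7}$$
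For (5) in case (a), we used $1-\rho^2\le2\pi^2/L^2$.

Let $\nu(\theta)=(a\sqrt{1-\eta^2}\,\Psi_\rho(\theta),0)$. We claim that
$$\|\mu(\theta)-\nu(\theta)\|\le t_0/3.\tag{8}$$
In case (a), multilinearity gives $\sum_uv_\theta(u)\Psi_1(u)=\Psi_\rho(\theta)$, so the distance is $a\eta\|v_\theta\|_2\le a2^{-d/2}$. In case (b), (6) bounds it by $a\sqrt r\pi/L+a\eta\le t_0/3$.

(i) By (5), $\|\nu(\theta)\|\ge a/2$. By (7) and the bound on the Gram matrix, the projection of $\nu(\theta)$ on the span has squared length at most
$$\eta^{-2}\sum_{u\in F}\langle x_u,\nu(\theta)\rangle^2\le\eta^{-2}D'a^2e^{-r}=a^2/64.$$
By (8), the distance in question is at least $a/2-a/8-t_0/3\ge a/4$.

(ii) Let $h=t/(3a\sqrt r)\le1/4$ and
$$(T_u\theta)_k=\theta_k+h\sin(\theta_k-u_k).$$
This is a diffeomorphism. By (6) and (8), it moves $\mu(\theta)$ by at most $t/3+2t_0/3\le t$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, on $A_u$ we have
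$$\log J_u\ge\frac{hd}2-h^2d\ge\frac{hd}4\ge\frac{c_1t\tau}{\sqrt r\log L}.$$
In case (a), $\sqrt r\log L=O(r)=O(\log(eD))$. In case (b), both $r$ and $\log L$ are $O(\log(eKD/\zeta))$. So in both cases $\sqrt r\log L\le C_1\Gamma\log^{3/2}(e/\zeta)$. The constants $c_1$ and $C_1$ depend only on $\gamma$ and $C_0$. Choosing $\zeta$ with $C_1\zeta\log^{3/2}(e/\zeta)\le c_1$ gives $\log J_u\ge t_0t$. ∎

**Proof of Theorem 3.** Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\mathbb T^d$. Give block $i$ the coefficients $av_{\theta_i}$, and give the copied columns coefficient zero. Then $\beta^0\in\mathcal B$, and the block observations $y_i\sim N(\mu(\theta_i),I)$ are independent. All expectations now include this prior, and it suffices to bound $E|U|$ from below.

Let $W=\{S\subseteq U\}$. Replace each copied column in $S$ or $U$ by its original. This preserves $\operatorname{err}(S)$ and the inclusion on $W$, and it increases neither size. In particular, $E[|S|1_W]\le Ds$. Write $S_i$ for the part of $S$ in block $i$. By orthogonality, $\operatorname{err}(S)$ is a sum of block errors $\operatorname{err}_i$.

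Let $\mathcal F$ and $\mathcal G$ be the information determining $S$ and $U$, respectively. For a confidence pair, $\mathcal F=\sigma(\theta_1,\dots,\theta_m,\omega)$ and $\mathcal G=\sigma(y,\omega)$. For a replication pair, they are interchanged.

*Step 1: a change of measure.* Fix $t\in[t_0,\sqrt{\log p}]$, put $\kappa=e^{t_0t}$, and let $\varphi$ be the standard Gaussian density of one block. For a confidence pair, define
$$g_{iu}=1\{\theta_i\in A_u\}\,\frac{\varphi(y_i-\mu(T_u\theta_i))}{\varphi(y_i-\mu(\theta_i))}.$$
For a replication pair, put $\theta'=T_u^{-1}\theta_i$ and define
$$g_{iu}=\frac{1\{\theta'\in A_u\}}{J_u(\theta')}\,\frac{\varphi(y_i-\mu(\theta'))}{\varphi(y_i-\mu(\theta_i))}.$$
In both cases,
$$E[g_{iu}\mid\mathcal F]=P(\theta_i\in A_u\mid\mathcal F),\qquad E[g_{iu}\mid\mathcal G]\le1/\kappa,\qquad E[g_{iu}^2\mid\theta_i]\le e^{t^2}.\tag{9}$$

To verify this, first condition on $\theta_i$. Each likelihood ratio has mean one and, by Lemma 1(ii), second moment at most $e^{t^2}$. The factor in front is $1\{\theta_i\in A_u\}$ for a confidence pair and is at most $1/\kappa$ for a replication pair.

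Next condition on $y_i$, and write $Q=\int\varphi(y_i-\mu(\theta))\,d\theta$. For a confidence pair, the conditional mean is
$$Q^{-1}\int_{A_u}\varphi(y_i-\mu(T_u\theta))\,d\theta\le1/\kappa,$$
by a change of variables and $J_u\ge\kappa$ on $A_u$. For a replication pair, the substitution $\theta_i=T_u\theta'$ shows that it equals
$$Q^{-1}\int_{A_u}\varphi(y_i-\mu(\theta'))\,d\theta'=P(\theta_i\in A_u\mid y_i).$$
This proves (9).

Now put
$$f_i=\frac{\sum_{u\in S_i}g_{iu}}{\max\{1,\sum_{u\in S_i}P(\theta_i\in A_u\mid\mathcal F)\}},\qquad\bar f_i=E[f_i\mid\mathcal F].$$
The $f_i$ are independent given $\mathcal F$. Since $S\subseteq U$ on $W$ and $U$ is $\mathcal G$-measurable,
$$E\Big[1_W\sum_if_i\Big]\le E\sum_{(i,u)\in U}g_{iu}\le E|U|/\kappa.\tag{10}$$

*Step 2: a good fit uses many blocks.* By (9), the union bound and Lemma 1(i),
$$\bar f_i\ge P\Big(\theta_i\in\bigcup_{u\in S_i}A_u\,\Big|\,\mathcal F\Big)\ge1-1\{|S_i|>D'\}-P(\operatorname{err}_i\ge a^2/16\mid\mathcal F).$$
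Using (1), Markov's inequality and $m\ge s/(512C_0)$, we obtain
$$E\Big[1_W\sum_i\bar f_i\Big]\ge\frac m2-\frac{Ds}{D'}-\frac{16C_0\lambda^2s}{a^2}\ge\frac m4.\tag{11}$$
Conditional independence gives $E|\sum_i(f_i-\bar f_i)|\le(\sum_iEf_i^2)^{1/2}$. Together with (10) and (11), this yields
$$E|U|\ge\frac m8e^{t_0t}\qquad\text{whenever }\max_iEf_i^2\le m/64.\tag{12}$$

*Step 3: confidence pairs.* Here $\bar f_i\in\{0,1\}$. When $\bar f_i=1$, the variable $f_i$ is, given $\mathcal F$, an average of Gaussian likelihood ratios with shifts of length at most $t$. Hence $Ef_i^2\le e^{t^2}$.

Let $t_1=\sqrt{\log(m/64)}$. If $t_1\ge t_0$, then (12) with $t=t_1$ gives $E|U|\ge(m/8)e^{t_0t_1}$.

If $t_1<t_0$, take $t=t_0$. When $\bar f_i=1$, the arithmetic–geometric mean inequality gives
$$f_i\ge\exp(\xi_i^T\varepsilon_i-t_0^2/2),$$
where $\varepsilon_i$ is the noise in block $i$ and $\xi_i$ is the average shift. The vector $\xi_i$ is $\mathcal F$-measurable and has length at most $t_0$. Thus $f_i\ge e^{-t_0^2/2-2t_0}$, except with conditional probability at most $1-\Phi(2)<1/8$. Now (10) and (11) give
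$$E|U|\ge\frac m8e^{t_0^2/2-2t_0}\ge\frac m8e^{t_0^2/4-4}.$$

In either case,
$$E|U|\ge\frac{m}{8e^4}\exp\{(t_0^2+t_0t_1)/8\}.$$
For $C$ large enough, $t_1^2\ge\frac12\log s$. Substituting $t_0=\zeta\tau/\Gamma$ proves (2).

*Step 4: replication pairs.* Take $t=\sqrt{(\gamma/4)\log p}$, which is at least $t_0$. Since $f_i\le\sum_ug_{iu}$, (9) gives
$$Ef_i^2\le N^2e^{t^2}\le p^{3\gamma/4}\le m/64$$
for $s\ge p^\gamma$ and large $p$. So (12) applies. Finally, $t\ge\max\{t_0,\frac12\sqrt{\gamma\log s}\}$, and (2) follows. ∎

## References

- Adrian, M., Soloff, J. A. and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.
- Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
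- Brewer, K. R. W., Early, L. J. and Joyce, S. F. (1972). Selecting several samples from a single population. *Austral. J. Statist.* 14.
- Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data.* Springer.
- Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS.*
- Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* 36.
- Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. arXiv:2406.02628.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC.*
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Koltchinskii, V. (2009). Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.* 37.
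- Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS.*
- Li, Y., Luo, Y., Ferrari, D., Hu, X. and Qin, Y. (2019). Model confidence bounds for variable selection. *Biometrics* 75.
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.
- Miller, G. L., Peng, R. and Xu, S. C. (2013). Parallel graph decompositions using random shifts. *SPAA.*
- Ning, Y. and Cheng, G. (2020). Sparse confidence sets for normal mean models. arXiv:2008.07107.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle.*
- *Reproducibility in feature selection: fundamental limits and how bagging helps* (2026). arXiv:2612.31638.
- Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39.
- Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.* 34.
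- Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. *J. Amer. Statist. Assoc.* 112.
- Zhu, X., Qin, Y. and Wang, P. (2023). Sparsified simultaneous confidence intervals for high-dimensional linear models. arXiv:2307.07574.
- Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52.
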